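# The Price of a Single Loop: A Counterexample and Tight Rates for Cost-Sensitive Fair Federated Training

Claude

*Autonomous unpublished manuscript*

## Abstract

In-processing methods for group fairness often alternate gradient steps on a calibrated cost-sensitive loss with ascent steps on Lagrange multipliers. FedFACT (Zhang et al., NeurIPS 2025) uses this scheme to enforce global and local fairness in Federated Learning (FL). Its analysis proves vanishing regret for the loss, but obtains an $\mathcal O(1/\sqrt T)$ equilibrium only by assuming that the models are near-best responses. This leaves two questions: (i) *Does no-regret training deliver that assumption?* (ii) *What rate can the algorithm attain without it?*

We answer the first negatively. For every $\delta>0$, with both step sizes of order $T^{-1/2}$, there is a well-specified logistic model on four points whose output has excess error at least $1-\delta$ for all large $T$. For the second, take primal step $\eta$, dual step $\eta_d$, $R$ local steps and gradient noise $\sigma$. We prove that the worst-case error over well-specified linear models has order
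$$\min\Big\{1,\ \frac{\eta_d}{\eta R}+\frac1{\eta_dT}+\sigma\sqrt\eta\Big\},$$
up to constants in fixed dimension and up to $\log^{3/2}T$ in any dimension. The best tuning therefore gives $T^{-1/2}+(\sigma^2/RT)^{1/4}$.

## 1 Introduction

A standard route to the Bayes-optimal fair classifier is a game between a learner and an auditor [2]. The auditor places multipliers on the fairness constraints, and the learner solves the resulting cost-sensitive problem. Solving it anew in every round is expensive, so implementations take only a few gradient steps between multiplier updates [5].

FedFACT [1] develops this single-loop scheme for multi-class FL with global and local constraints. Its convergence result, Theorem 4 of [1], has two parts. The first bounds the regret of the models on a calibrated cross-entropy loss. The second bounds the equilibrium gap by $\bar\rho+\mathcal O(1/\sqrt T)$, where $\bar\rho$ is the average amount by which the classifiers fail to be best responses. No bound on $\bar\rho$ is proved.

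It is tempting to expect the first part to control $\bar\rho$. However, calibration concerns a fixed cost matrix, and regret compares with a fixed model, while here the costs move in reaction to the model. We determine how much this feedback costs. Our contributions are as follows.

- **A counterexample.** For any fixed ratio of dual to primal step sizes, the algorithm can oscillate forever and misclassify almost everyone. In the same instance, a constant classifier is perfectly fair and almost perfectly accurate (Theorem 1).
- **A guarantee without an oracle.** The damage is at most linear in the step-size ratio (Theorem 2). The key fact is that the multipliers drift only diffusively. With exact gradients, a retuned algorithm attains the rate $T^{-1/2}$.
- **Tight rates.** Each term of our upper bound is necessary (Theorem 3). With noisy gradients and a fixed number of local steps, the best rate is $T^{-1/4}$ (Corollary 4).

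**Table 1.** Worst-case error for fixed $R$ and fixed model dimension.

| $\eta$ | $\eta_d$ | Exact gradients | Noisy gradients |
|---|---|---|---|
| $T^{-1/2}$ | $T^{-1/2}$, as in [1] | $\Theta(1)$ | $\Theta(1)$ |
| $T^{-1/2}$ | $T^{-3/4}$ | $\Theta(T^{-1/4})$ | $\Theta(T^{-1/4})$, optimal |
| constant | $T^{-1/2}$ | $\Theta(T^{-1/2})$, optimal | $\Theta(1)$ |

## 2 Related Work

**Reductions to cost-sensitive learning.** Agarwal et al. [2] obtain the rate $T^{-1/2}$ from a best-response oracle. Recent multi-class analyses also assume approximate best responses. These include the generalized exponentiated gradient method [4] and OptFair [3], which runs a single loop on the same loss as FedFACT. Narasimhan and Menon [5] study calibrated losses for interleaved training. Cotter et al. [6, 7] give oracle-free guarantees for a proxy-Lagrangian game, where optimality is measured against models that satisfy the proxy constraints. We know of no earlier tight analysis of the single loop against the Bayes-optimal fair classifier.

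**Regret, time scales and oscillation.** Kleinberg et al. [8] show that low regret for one proper score need not give low regret for decisions based on the forecasts. In our example neither forecasts nor outcomes can be chosen freely, since the algorithm generates both from a fixed distribution. Separating time scales is a classical device [9, 10], and our upper bound uses a moving comparator, as in Zinkevich [11]. The counterexample borrows the idea of self-oscillation from relay feedback systems [12].

## 3 Preliminary

**Notation.** Norms are Euclidean or operator norms unless marked. Client $k\in[N]$ has weight $p_k$ and a distribution of $(X,A,Y)$ with $Y\in[m]$. Its expectation is $\mathbb E_k$, and the distribution may be empirical.

**Fairness constraints.** We use the formulation of [1]. A personalized classifier is $\mathbf h=(h_1,\dots,h_N)$ with $h_k:\mathcal X\to\Delta_m$, and $\mathcal R(\mathbf h)$ is its error rate. Each global or local constraint reads $|\mathscr D_u(\mathbf h)|\le\xi_u$. Here $\mathscr D_u=\sum_{a,k}\langle\mathbf D_u^{a,k},\mathbf C^{a,k}\rangle$ is linear in the confusion matrices $\mathbf C^{a,k}$ of group $a$ at client $k$. We assume feasibility and write $\mathcal R^*$ for the optimal fair risk.

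Let $G(\mathbf h)$ list all the values $\pm\mathscr D_u(\mathbf h)-\xi_u$. The multipliers $\zeta=(\lambda,\mu)$ range over $Z=\{\lambda,\mu\ge0:\|\lambda\|_1,\|\mu\|_1\le B_d\}$, with $\lambda$ global and $\mu$ local. Put
$$\mathcal L(\mathbf h,\zeta)=\mathcal R(\mathbf h)+\langle\zeta,G(\mathbf h)\rangle,\qquad g(\zeta)=\min_{\mathbf h}\mathcal L(\mathbf h,\zeta).$$

**The calibrated loss.** Let $\zeta_u^\pm$ be the two multipliers of constraint $u$, and let $p_{a,k}$ be the probability of group $a$ and client $k$. For a fixed shift $\kappa$, the gain matrix is
$$\overline{\mathbf M}^\zeta(a,k)=\kappa\mathbf 1_{m\times m}+\mathbf I-\frac1{p_{a,k}}\sum_u(\zeta_u^+-\zeta_u^-)\mathbf D_u^{a,k}.$$
Let $v_k^\zeta(x)\in\mathbb R^m$ be the conditional mean, at client $k$ and given $X=x$, of row $Y$ of $\overline{\mathbf M}^\zeta(A,k)$. Up to a term independent of $\mathbf h$,
$$\mathcal L(\mathbf h,\zeta)=-\sum_kp_k\mathbb E_k\langle v_k^\zeta(X),h_k(X)\rangle.\tag{1}$$
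The loss of a predictor $f:\mathcal X\to\Delta_m$ is $L_k(f;\zeta)=-\mathbb E_k\sum_jv^\zeta_{k,j}(X)\ln f_j(X)$. We use linear models $f_\phi(x)=\operatorname{softmax}(\Phi(x)\phi)$ with $\phi\in\mathbb R^d$, so the loss is convex in $\phi$.

**Algorithm 1 (in-processing FedFACT).** Start from $\theta^0=\phi_k^0=0$, $\zeta^0=0$ and $w_k^0=1/2$. In round $t=0,\dots,T-1$:

1. Set $f_k^t=w_k^tf_{\theta^t}+(1-w_k^t)f_{\phi_k^t}$. Let $h_k^t$ predict its largest coordinate, breaking ties by a fixed order of the labels.
2. Set $\zeta^{t+1}=\Pi_Z(\zeta^t+\eta_dG(\mathbf h^t))$.
3. Multiply the weight of each of the two models by $\exp(-\eta_wL_k(\cdot\,;\zeta^t))$ and renormalize.
4. From each of $\phi_k^t$ and $\theta^t$, take $R$ stochastic gradient steps of size $\eta$ on $L_k(\cdot\,;\zeta^t)$. Average the copies of $\theta$ across clients.

The outputs are the averages $\bar{\mathbf h}$ and $\bar\zeta$ over the rounds. Step 2 is the projected ascent analyzed in Appendix B.4 of [1]. Stochastic gradients are conditionally unbiased with variance at most $\sigma^2$. Throughout,
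$$\tau=\eta R,\qquad\gamma=\eta_d/\tau .$$

**Error measures.** Define
$$\mathrm{Err}=\max_{\zeta\in Z}\mathcal L(\bar{\mathbf h},\zeta)-\mathcal R^*,\qquad\mathrm{Gap}=\max_{\zeta\in Z}\mathcal L(\bar{\mathbf h},\zeta)-g(\bar\zeta).$$
The second is the equilibrium gap of [1]. The first is the excess risk plus $B_d$ times the sum of the largest global and the largest local violation. By weak duality,
$$\mathcal R(\bar{\mathbf h})-\mathcal R^*\le\mathrm{Err}\le\mathrm{Gap}.$$
If the constrained problem has optimal multipliers with $\|\lambda\|_1,\|\mu\|_1\le B_d-1$, then every violation is also at most $\mathrm{Err}$.

**Definition 1 (Regularity).** An instance, which includes $\Phi$, $B_d$ and $\kappa$, is *$B$-regular* for $B\ge1$ if the following hold.

- (a) Always $\|\Phi(x)\|\le1$, $v^\zeta_{k,j}(x)\ge1$, $\|v_k^\zeta(x)\|_1\le B$ and $\|G(\mathbf h)\|\le B$. Also $\operatorname{diam}Z\le B$.
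- (b) There are $B$-Lipschitz maps $\phi_k^*:Z\to\mathbb R^d$ with $\|\phi_k^*\|\le B$ and $f_{\phi_k^*(\zeta)}=v_k^\zeta/\|v_k^\zeta\|_1$.

Step sizes are *admissible* if $\tau\le1/(2B)$ and $\tau\le\eta_w\le1/B$.

Condition (b) says that the model contains the minimizer of each calibrated loss. The bound on $\tau$ corresponds to the smoothness restriction on $\eta R$ in [1].

## 4 Methodology

### 4.1 No-Regret Training Can Be Almost Always Wrong

**Theorem 1.** *For every $\delta\in(0,1)$ there are $c_\delta,T_\delta>0$ with the following property. Let $B_d>0$, $\kappa\ge2B_d+1$, $\gamma>0$ and $0<\vartheta\le\min\{1,c_\delta B_d\}$. Then there is a demographic parity instance with one client, two groups, two labels, four points and $d=4$, on which Algorithm 1 with exact gradients satisfies*
$$\mathcal R(\bar{\mathbf h})-\mathcal R^*\ge(1-\delta)\,\vartheta$$
*whenever $\tau\le1$, $\eta_d=\gamma\tau$ and $T\min\{\tau,\eta_d/\vartheta\}\ge T_\delta$. The instance is $B$-regular, with $B$ depending only on $\delta$, $B_d$, $\kappa$ and $\max\{1,\vartheta/\gamma\}$.*

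The proof is in Appendix B.1. To apply the theorem, fix $R$ and $B_d\ge1/c_\delta$. Let $\eta=c_1/\sqrt T$ and $\eta_d=c_2/\sqrt T$ for any constants $c_1,c_2>0$. Taking $\vartheta=1$ gives a single instance with excess risk at least $1-\delta$ for all large $T$. Its losses are convex and smooth and its iterates stay bounded, so the average surrogate regret still vanishes.

This does not contradict Theorem 4 of [1], which is conditional on $\bar\rho$. It shows that the condition can fail as badly as possible.

The four points have separate roles.

- A *switch* determines whether the constraint is violated.
- An *anchor* of tiny mass reacts strongly to the multiplier. Its features overlap slightly with those of the switch, so each correction by the auditor first pushes the switch the wrong way. The multiplier therefore follows a sawtooth, with fast rises and slow falls.
- The *bulk*, which is most of the population, also overlaps with the anchor. It is misclassified during almost all of each fall.
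- A *ballast* makes the two groups equally large.

### 4.2 Oracle-Free Convergence via Diffusive Multipliers

**Theorem 2.** *Let $J=\min\{d,2+\ln T\}$. On every $B$-regular instance, Algorithm 1 with admissible step sizes satisfies*
$$\mathbb E\,\mathrm{Gap}\le C\Big(J^{3/2}\frac{\eta_d}{\eta R}+\frac1{\eta_dT}+\sigma\sqrt\eta\Big),$$
*where $C$ is polynomial in $B$ and depends on nothing else.*

The proof is in Appendix B.2. It needs no strong convexity, margin condition or bound on client heterogeneity.

Over $\ell$ rounds the multipliers could move a distance of order $\ell\eta_d$. Using only this fact, our argument would give $\sqrt\gamma$ in place of $\gamma$, and at best the rate $T^{-1/3}$. We show that they move only about $\sqrt{\ell\eta_d\varepsilon}$ on average, where $\varepsilon$ is the error being bounded. This gives an inequality of the form $\varepsilon\lesssim\sqrt{\gamma\varepsilon}+\cdots$, whose solution is linear in $\gamma$.

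### 4.3 Tight Rates for Every Tuning

Write
$$\Psi=\min\Big\{1,\ \frac{\eta_d}{\eta R}+\frac1{\eta_dT}+\sigma\sqrt\eta\Big\}.$$

**Theorem 3.** *There are absolute constants $B_0,T_0,c_0>0$ such that, for all $B\ge B_0$, $d\ge4$, $\sigma\in[0,1]$ and all admissible step sizes with $\tau T\ge T_0$,*
$$c_0\Psi\le\sup\mathbb E\,\mathrm{Err}\le\sup\mathbb E\,\mathrm{Gap}\le CJ^{3/2}\Psi .$$
*The suprema are over $B$-regular instances of dimension $d$ and gradient noise of variance at most $\sigma^2$. The constant $C$ depends only on $B$.*

**Corollary 4.** *In this setting, for large $T$, the smallest worst-case error over these step sizes has order*
$$T^{-1/2}+\Big(\frac{\sigma^2}{RT}\Big)^{1/4},$$
*up to the factor $J^{3/2}$. It is attained by $\eta=\min\{1/(2BR),\,1/(\sigma\sqrt{RT})\}$ and $\eta_d=\sqrt{\eta R/T}$.*

Both are proved in Appendix B.3.

### 4.4 Discussion

**Consistency.** In fixed dimension and in the range of Theorem 3, the worst-case error vanishes if and only if $\gamma\to0$, $\eta_dT\to\infty$ and $\sigma^2\eta\to0$. Tuning the two players separately for their own regret keeps $\gamma$ constant, and so violates the first condition.

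**Local computation.** To reach the rate $T^{-1/2}$ in the number of communication rounds, on the order of $1+\sigma^2T$ local steps per round are necessary and sufficient.

## 5 Conclusion

A calibrated loss and two no-regret players do not suffice to find the Bayes-optimal fair classifier. For in-processing FedFACT, the worst-case cost of dropping the best-response oracle is proportional to the ratio of dual to primal step sizes. After retuning, the rate $T^{-1/2}$ is attainable with exact gradients. With noisy gradients and a fixed number of local steps, the limit is $T^{-1/4}$.

## Appendix A. Algorithm 1 on Binary Instances

All our lower bounds use one client and $Y,A\in\{\pm1\}$, where $+1$ names the label that wins ties. The input takes at most four values $i$, with masses $P_i$. Given $X=i$, the variables $Y$ and $A$ are independent, with means $b_i$ and $\pi_i$. We require $\sum_iP_i\pi_i=0$, so the groups are balanced.

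**Multipliers.** The demographic parity disparities are
$$\mathbb P(\widehat Y=y\mid A=a)-\mathbb P(\widehat Y=y)=ay\,D(h),\qquad D(h)=\sum_iP_i\pi_ih_+(i).$$
The global tolerance is $\xi\in(0,1]$. The local tolerance is $1$, so $\mu$ stays zero. The global part of $G$ consists of four copies of $D-\xi$ and four copies of $-D-\xi$.

As long as $D(h^t)\ge0$ and the bound $B_d$ is not reached, only the first four multipliers can be nonzero. They are equal, and their sum obeys
$$z^{t+1}=[z^t+4\eta_d(D(h^t)-\xi)]_+.\tag{2}$$
Since $h^0\equiv+1$, we have $z^0=z^1=0$. The gain entries are $\overline{\mathbf M}_{y,j}(a)=\kappa+\mathbb I[y=j]-zja/2$. Hence
$$v_\pm(i)=\tfrac12(c\pm y_i),\qquad c=2\kappa+1,\qquad y_i=b_i-z\pi_i.$$

**Scores.** Let $\Phi(i)$ have rows $\pm\mathbf a_i^\top/2$, and put $S_i=c\langle\mathbf a_i,\phi\rangle/2$. Point $i$ is predicted $-1$ exactly when $S_i<0$. With $F(S)=c\tanh(S/c)$, the gradient of the loss is $\frac12\sum_jP_j(F(S_j)-y_j)\mathbf a_j$. An exact gradient step is therefore
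$$S_i\leftarrow S_i+\frac{\eta c}4\sum_j\langle\mathbf a_i,\mathbf a_j\rangle P_j\,(y_j-F(S_j)).\tag{3}$$
With one client and identical gradients, $\theta^t=\phi^t$, so the ensemble weights play no role.

**Regularity.** Suppose that $\kappa\ge2B_d+1$ and that the $\mathbf a_i$ are linearly independent with norm at most $1$. On all of $Z$, the gains are affine in $\zeta$ with bounded coefficients and lie in $[1,\kappa+1+2B_d]$. So the logits $\ln(v_+(i)/v_-(i))$ are bounded and Lipschitz in $\zeta$. Let $\phi^*(\zeta)$ be the minimum-norm vector with these logits. The instance is then $B$-regular, with $B$ depending only on $B_d$, $\kappa$ and a lower bound on the least eigenvalue of the Gram matrix of the $\mathbf a_i$.

## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 1

**Constants.** Let $V=16/\delta$. Choose $s_V\ge1$ such that $2(V+1)(1+s)e^{-s}\le\frac12$ for all $s\ge s_V$. For $\alpha\ge4$ put
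$$L=\alpha/4,\qquad U=V(\alpha+2),\qquad\mathcal K(s)=(1+\alpha s)e^{-s}.$$
Fix $\alpha$ so large that
$$\frac{s_V+1}L\le\frac\delta{16},\qquad Ue^{-L}+(V+1)\sum_{j\ge1}\mathcal K(jL)\le\frac14.\tag{4}$$
The function $\mathcal K$ has integral $1+\alpha$ and decreases on $[1,\infty)$. It is at least $1$ on $[0,1]$, and $\int_0^1\mathcal K\ge\alpha(1-2/e)\ge L$. Thus
$$\int_0^s\mathcal K\ge s\qquad(0\le s\le L).\tag{5}$$
Finally, let $\epsilon>0$ be sufficiently small in terms of $\delta$, and set $c_\delta=\epsilon^3$. All $O(\cdot)$ constants in this proof depend only on $\delta,V,\alpha$, and not on $\epsilon$.

**The instance.** Set
$$\xi=\epsilon^3\min\{1,\vartheta/\gamma\},\qquad\nu_0=\vartheta\epsilon^{-2},\qquad\omega=4\gamma\xi/\nu_0=4\epsilon^5\min\{1,\gamma/\vartheta\}.$$

| Point $i$ | $P_i$ | $\pi_i$ | $b_i$ |
|---|---|---|---|
| 0 (anchor) | $\epsilon^3$ | $-1$ | $0$ |
| 1 (switch) | $\delta/8$ | $-(V+1)\xi/P_1$ | $\nu_0\pi_1U$ |
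| 2 (bulk) | $1-\delta/4-\epsilon^3$ | $0$ | $\vartheta$ |
| 3 (ballast) | $\delta/8$ | $(\epsilon^3+(V+1)\xi)/P_3$ | $1$ |

We have $\sum_iP_i\pi_i=0$, $|\pi_1|,|\pi_3|=O(\epsilon^3)$ and $|b_1|=O(\epsilon)\vartheta$. So this is a valid distribution.

Let $W$ be the symmetric $4\times4$ matrix with unit diagonal whose only other nonzero entries are
$$W_{01}=W_{10}=\alpha\pi_1\sqrt{P_1/P_0},\qquad W_{02}=W_{20}=2\epsilon^2\sqrt{P_2/P_0}.$$
These are $O(\sqrt\epsilon)$, so $W\succeq I/2$. Choose $\mathbf a_i\in\mathbb R^4$ with
$$\langle\mathbf a_i,\mathbf a_j\rangle=\frac{4\omega W_{ij}}{c\sqrt{P_iP_j}}.$$
Then $\|\mathbf a_i\|\le1$, and the least eigenvalue of the Gram matrix is at least $2\omega/c$. Appendix A gives the claimed regularity.

**Rescaling.** Let $\nu_1=\nu_0\pi_1<0$ and $\nu_2=\vartheta$. Put $x_i=S_i/\nu_i$ for $i\le2$, $u^t=z^t/\nu_0$ and $\chi=\eta\omega$. For gradient step $n$, which lies in round $t=\lfloor n/R\rfloor$, equation (3) becomes
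$$x^{n+1}=x^n+\chi\begin{pmatrix}1&\epsilon_1&\epsilon_2\\\alpha&1&0\\2&0&1\end{pmatrix}r^n,\qquad r^n=\begin{pmatrix}u^t\\U-u^t\\1\end{pmatrix}-\widetilde F(x^n).\tag{6}$$
Here $\epsilon_1=\alpha\pi_1^2P_1/P_0$ and $\epsilon_2=2P_2\epsilon$ are positive and $O(\epsilon)$, and $\widetilde F_i(x)=F(\nu_ix_i)/\nu_i$. Since $|\nu_i|\le\nu_0\le\epsilon B_d\le\epsilon c$, we have $\widetilde F(x)=x+O(\epsilon)$ on bounded sets.

Place step $n$ at time $s=n\chi$. A round then lasts $\tau\omega=O(\epsilon)$.

If points 0 and 3 are predicted $+1$, then $D=(V+1)\xi\,\mathbb I[x_1>0]$. In the absence of projection, (2) becomes
$$u^0=u^1=0,\qquad u^{t+1}=u^t+\tau\omega\cdot\begin{cases}V,&x_1^{tR}>0,\\-1,&x_1^{tR}\le0,\end{cases}\qquad t\ge1.\tag{7}$$
We study the system (6)–(7) on its own. Step 3 verifies that it coincides with the algorithm.

Call a round *rising* or *falling* according to the two cases in (7), and count round 0 as rising. Let $u(s)$ be the continuous path with $u(0)=0$, slope $V$ in rising rounds and slope $-1$ in falling rounds. Then $u^t=u(t\tau\omega)-V\tau\omega$ for $t\ge1$.

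**Step 1: uniform approximation.** Let $H$ be the matrix in (6) with $\epsilon_1=\epsilon_2=0$. Let $\hat x$ solve
$$\hat x'=H\big((u,U-u,1)^\top-\hat x\big),\qquad\hat x(0)=0.$$
Writing $*$ for convolution on $[0,s]$, the solution is
$$\hat x_0=e^{-s}*u,\qquad\hat x_1=U(1-e^{-s})-u+\mathcal K*u',\qquad\hat x_2=1-e^{-s}+2(se^{-s})*u'.\tag{8}$$
We claim that, for all time,
$$|u|\le3U,\qquad x^n=\hat x(n\chi)+O(\epsilon).\tag{9}$$

Put $e^n=x^n-\hat x(n\chi)$. As long as $|u|\le3U$ and $\|e^n\|\le1$, all variables are bounded and $\hat x'$ is Lipschitz. Therefore
$$e^{n+1}=(I-\chi H)e^n+\chi\,O(\epsilon).$$
In the norm $\max\{2\alpha|e_0|,|e_1|,|e_2|\}$ we have $\|H-I\|\le\frac12$, and so $\|I-\chi H\|\le1-\chi/2$. This gives $e^n=O(\epsilon)$ uniformly in $n$.

Moreover, (8) gives $-U\le\hat x_1+u\le2U-2$. Hence any round that starts with $|u|\ge2U$ moves $u$ toward zero. This closes the induction and proves (9).

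Interpolate $x^n$ linearly in time. By (6) and (9), also $|x_1'-\hat x_1'|=O(\epsilon)\le\frac14$ almost everywhere.

**Step 2: every phase is long.** A *phase* is a maximal interval on which $u'$ is constant. Let the phases start at $0=s_0<s_1<\cdots$. Let $\Delta_j$ be the jump of $u'$ at $s_j$, so $\Delta_0=V$ and $|\Delta_j|=V+1$ for $j\ge1$. Differentiating (8) gives
$$\hat x_1'(s)=Ue^{-s}-u'(s)+\sum_{j:\,s_j\le s}\Delta_j\,\mathcal K(s-s_j).\tag{10}$$
We show by induction that each phase lasts at least $L$.

If the first phase has lasted until time $s\in(0,L]$, then (5) and (10) give
$$x_1(s)\ge U(1-e^{-s})-s/4>0.$$
The last inequality follows from concavity, $L\ge1$ and $U\ge8L$. So the phase does not end at $s$.

Now let $j\ge1$, and assume that all earlier phases lasted at least $L$. By (4), the term $Ue^{-s}$ and the earlier jumps together contribute at most $\frac14$ in absolute value to (10) during phase $j$. Suppose that this phase has lasted for time $s\in(0,L]$.

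- If it is rising, then $x_1(s_j)>0$, and
$$x_1(s_j+s)\ge-Vs+(V+1)\int_0^s\mathcal K-\frac s2\ge\frac s2>0.$$
- If it is falling, then $x_1(s_j)\le0$, and
$$x_1(s_j+s)\le s-(V+1)\int_0^s\mathcal K+\frac s2<0.$$

In both cases the phase continues.

**Step 3: the system is the algorithm.** On $[0,L]$ we have $u=Vs$. If $s\ge L$ and $u(s)\le2$, then (8) gives $\hat x_1\ge U-\frac14-2-(1+\alpha)\ge1$, so a round starting there is rising. Hence $u(s)\ge\min\{Vs,1\}$ for all $s$. It follows that
$$0\le z^t\le3U\epsilon B_d<B_d.$$
So the projection does not affect $z^t$ after round 0.

For the ballast, $y_3=1-z\pi_3=1-O(\epsilon)>0$. Its score evolves alone, by $S_3\leftarrow S_3+\chi(y_3-F(S_3))$. Since $F(S)\le S$ for $S\ge0$, the score is positive from the first step on.

For the anchor, choose $s_*\in(0,1]$, independent of $\epsilon$, such that $\hat x_1+u\le U/2$ and $\hat x_2\le\frac12$ on $[0,s_*]$. On this interval $r_1^n,r_2^n>0$. The first row of (6) reads
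$$x_0^{n+1}=x_0^n-\chi\widetilde F_0(x^n)+\chi(u^t+\epsilon_1r_1^n+\epsilon_2r_2^n),$$
so $x_0^n>0$ there for $n\ge1$. For $s\ge s_*$, the function $\hat x_0=e^{-s}*u$ is bounded below by a positive constant independent of $\epsilon$. So (9) again gives $x_0>0$.

Points 0 and 3 are thus always predicted $+1$. By induction on the rounds, Algorithm 1 follows (6)–(7).

**Step 4: the risk.** At time $s\ge s_V$ after the start of a falling phase, and within that phase, (8) gives
$$\hat x_2\le1+2\big(-1+(V+1)(1+s)e^{-s}\big)\le-\tfrac12.$$
The bulk is then predicted $-1$.

Let $\mathcal T=T\tau\omega=4\epsilon^5T\min\{\tau,\eta_d/\vartheta\}$ be the total time. Since $u(\mathcal T)\le3U$, rising rounds occupy time at most $(\mathcal T+3U)/(V+1)$. There are at most $\mathcal T/L+1$ phases. So the fraction of rounds that predict $+1$ on the bulk is at most
$$\frac1{V+1}+\frac{s_V+1}L+\frac{3U+s_V+1}{\mathcal T}\le\frac\delta4,$$
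provided $T_\delta$ is large enough.

The constant classifier $+1$ is fair. Comparing with it, and using $b_0,b_3\ge0$,
$$\mathcal R(\bar{\mathbf h})-\mathcal R^*\ge\sum_iP_ib_i\,\bar h_-(i)\ge\Big(1-\frac\delta2\Big)\Big(1-\frac\delta4\Big)\vartheta-\frac\delta8\vartheta\ge(1-\delta)\vartheta.\qquad\square$$

### B.2 Proof of Theorem 2

Write $\operatorname{avg}_t$ for the average over $0\le t<T$, and set $\zeta^t=\zeta^0$ for $t<0$. Define
$$\rho_t=\mathcal L(\mathbf h^t,\zeta^t)-g(\zeta^t),\qquad\bar\rho=\operatorname{avg}_t\rho_t,\qquad\varepsilon=\bar\rho+\frac{B^2}{2\eta_dT}+\frac{\eta_dB^2}2.$$

**Lemma B.1 (Diffusive multipliers).** *On every sample path, $\mathrm{Gap}\le\varepsilon$, and for all $\ell\ge1$,*
$$\operatorname{avg}_t\|\zeta^t-\zeta^{t-\ell}\|^2\le6\eta_d\,\varepsilon\min\{\ell,T\}.$$

*Proof.* Projection is nonexpansive, so for every $\zeta\in Z$,
$$\|\zeta^{t+1}-\zeta\|^2\le\|\zeta^t-\zeta\|^2+2\eta_d\big[g(\zeta^t)+\rho_t-\mathcal L(\mathbf h^t,\zeta)\big]+\eta_d^2B^2.\tag{11}$$
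Summing over $t$ gives $\mathcal L(\bar{\mathbf h},\zeta)\le\operatorname{avg}_tg(\zeta^t)+\varepsilon$. Since $g$ is concave, $\mathrm{Gap}\le\varepsilon$. Let $\Gamma_t=\max_Zg-g(\zeta^t)\ge0$. Taking $\zeta$ to be a maximizer of $g$ also gives $\operatorname{avg}_t\Gamma_t\le\varepsilon$.

Now take $\zeta=\zeta^s$ in (11). The bracket is at most $\rho_t+\Gamma_s$, so
$$\|\zeta^{s+\ell}-\zeta^s\|^2\le2\eta_d\Big(\ell\,\Gamma_s+\sum_{t=s}^{s+\ell-1}\rho_t\Big)+\ell\eta_d^2B^2.$$
For $\ell\le T$, the sum of these bounds over $0\le s<T-\ell$ is at most $4\eta_d\ell T\varepsilon$. The remaining $\ell$ terms, those with $t<\ell$, total at most $\ell B^2\le2\eta_d\ell T\varepsilon$. For $\ell>T$, the average is the same as for $\ell=T$. $\square$

Fix a client and drop its index. Write $\phi_t^*=\phi^*(\zeta^t)$. For $v=v^{\zeta^t}(x)$, put $c=\|v\|_1$ and $q=v/c$. The excess loss in round $t$ is
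$$\mathcal E_t(\phi)=L(f_\phi;\zeta^t)-L(f_{\phi_t^*};\zeta^t)=\mathbb E_k[c\,\mathrm{KL}(q\|f_\phi)].$$

**Lemma B.2 (Tracking).** *With $C$ polynomial in $B$,*
$$\operatorname{avg}_t\mathbb E\,\mathcal E_t(\phi^t)\le C\Big(\frac1{\tau T}+\gamma J^{3/2}\,\mathbb E\varepsilon+\eta\sigma^2\Big).$$

*Proof.* Center the columns of $\Phi(x)$. This leaves $f_\phi$ unchanged and preserves $\|\Phi\|\le1$. Let $\Sigma=\mathbb E_k\Phi^\top\Phi\preceq I$ and $\|e\|_\Sigma^2=\langle\Sigma e,e\rangle$. The function $\mathcal E_t$ is convex, has Hessian at most $B\Sigma$, and has minimum $0$ at $\phi_t^*$. Consequently
$$\mathcal E_t(\phi)\le\tfrac B2\|\phi-\phi_t^*\|_\Sigma^2,\qquad\|\nabla\mathcal E_t\|^2\le2B\mathcal E_t,\qquad\mathcal E_t(\phi)\le2\mathcal E_t(\phi')+B\|\phi-\phi'\|^2.\tag{12}$$

**A filtered comparator.** Let $\beta=2B\sqrt J$ and $Q=\tau\Sigma/(16\beta)$. Define
$$\psi_0=\phi_0^*,\qquad e_t=\phi_t^*-\psi_t,\qquad\psi_{t+1}=\psi_t+Qe_t.$$
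In an orthonormal eigenbasis of $Q$, with eigenvalues $\omega_i\in[0,1)$,
$$\psi_{t,i}=\sum_{\ell=1}^t\omega_i(1-\omega_i)^{\ell-1}\phi^*_{t-\ell,i}+(1-\omega_i)^t\phi^*_{0,i}.$$
This is a convex combination, so $\|\psi_t\|^2\le dB^2$. Jensen's inequality and $\omega(1-\omega)^{\ell-1}\le1/\ell$ also give $\|\psi_t\|^2\le(2+\ln T)B^2$. Hence $\|e_t\|\le\beta$.

A second use of Jensen's inequality gives
$$\langle Qe_t,e_t\rangle\le\sum_i\sum_{\ell\ge1}\omega_i^2(1-\omega_i)^{\ell-1}(\phi^*_{t,i}-\phi^*_{t-\ell,i})^2.$$
We average over $t$ and apply the Lipschitz bound on $\phi^*$ and Lemma B.1, in two ways.

- Treating each $i$ separately and using $\sum_\ell\ell\,\omega^2(1-\omega)^{\ell-1}\le1$ gives the bound $6B^2\eta_d\varepsilon d$.
- A binomial probability is at most $1$, so $\omega^2(1-\omega)^{\ell-1}\le\frac2{\ell(\ell+1)}$. Summing over $i$ first and using $\sum_\ell\frac{\min\{\ell,T\}}{\ell(\ell+1)}\le1+\ln T$ gives the bound $12B^2\eta_d\varepsilon(1+\ln T)$.

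Multiplying the smaller bound by $16\beta/\tau$ yields
$$\operatorname{avg}_t\|e_t\|_\Sigma^2\le384B^3\gamma J^{3/2}\varepsilon.\tag{13}$$

**Moving the comparator.** Let $\mathbf u=\Phi(x)(\phi^t-\phi_t^*)$, so that $\mathrm{KL}(q\|f_{\phi^t})=\ln\langle q,e^{\mathbf u}\rangle-\langle q,\mathbf u\rangle$. Let $\mathbf a=-\Phi(x)e_t/\beta$. Its entries sum to zero and satisfy $|a_j|\le1\le v_j$. Thus $q'=q+\mathbf a/c$ is a probability vector.

Gibbs' inequality states that $\langle q',\mathbf u\rangle\le\ln\langle q,e^{\mathbf u}\rangle+\mathrm{KL}(q'\|q)$. Bounding the last term by the $\chi^2$ divergence gives
$$\langle\mathbf a,\mathbf u\rangle\le c\,\mathrm{KL}(q\|f_{\phi^t})+\sum_ja_j^2/v_j.$$
Integrating over $x$, we get $-2\langle Qe_t,\phi^t-\phi_t^*\rangle\le\frac\tau8(\mathcal E_t(\phi^t)+\|e_t\|_\Sigma^2)$. Since $\phi^t-\psi_t=(\phi^t-\phi_t^*)+e_t$ and $\|Qe_t\|^2\le\langle Qe_t,e_t\rangle$,
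$$\|\phi^t-\psi_{t+1}\|^2\le\|\phi^t-\psi_t\|^2+\frac\tau8\big(\mathcal E_t(\phi^t)+\|e_t\|_\Sigma^2\big).\tag{14}$$

**The local steps.** Let $\phi^{t,0}=\phi^t,\dots,\phi^{t,R}=\phi^{t+1}$ be the local iterates, and put $\bar E_t=\frac1R\sum_{r<R}\mathbb E\,\mathcal E_t(\phi^{t,r})$. The point $\psi_{t+1}$ is determined at the start of round $t$. Since $\phi_t^*-\psi_{t+1}=(I-Q)e_t$, (12) gives $\mathcal E_t(\psi_{t+1})\le\frac B2\|e_t\|_\Sigma^2$.

Expand the squared distance to $\psi_{t+1}$ at each step. Convexity, (12) and $2B\eta\le1$ give
$$\mathbb E\|\phi^{t+1}-\psi_{t+1}\|^2\le\mathbb E\|\phi^t-\psi_{t+1}\|^2-\tau\bar E_t+\tau B\,\mathbb E\|e_t\|_\Sigma^2+\tau\eta\sigma^2.\tag{15}$$
Separating the gradients from the martingale noise gives $\mathbb E\|\phi^{t,r}-\phi^t\|^2\le4B\tau^2\bar E_t+2\tau\eta\sigma^2$. The last inequality in (12) and $2B\tau\le1$ then imply
$$\mathbb E\,\mathcal E_t(\phi^t)\le3\bar E_t+\eta\sigma^2.$$
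Combining this with (14) and (15),
$$\mathbb E\|\phi^{t+1}-\psi_{t+1}\|^2\le\mathbb E\|\phi^t-\psi_t\|^2-\frac\tau5\,\mathbb E\,\mathcal E_t(\phi^t)+2\tau B\,\mathbb E\|e_t\|_\Sigma^2+2\tau\eta\sigma^2.$$
Sum over $t$, and use (13) and $\|\phi^0-\psi_0\|\le B$. $\square$

*Proof of Theorem 2.* Since $\eta_wB\le1$, the map $f\mapsto\exp(-\eta_wL_k(f;\zeta))$ is a weighted geometric mean raised to a power at most $1$. It is therefore concave. For losses with this property, exponential weights over two experts has regret at most $\ln2/\eta_w$ [13, Section 3.3]. Thus
$$\sum_tL_k(f_k^t;\zeta^t)\le\sum_tL_k(f_{\phi_k^t};\zeta^t)+\frac{\ln2}{\eta_w}.$$
As $\eta_w\ge\tau$, the bound of Lemma B.2 also holds for the excess loss of the ensembles $f_k^t$.

If $\hat y$ maximizes $f$, then $\max_jq_j-q_{\hat y}\le\|q-f\|_1$. By (1), Pinsker's inequality and Cauchy–Schwarz,
$$\rho_t^2\le2B\sum_kp_k\,\mathbb E_k[c\,\mathrm{KL}(q\|f_k^t)].$$
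Averaging and applying Jensen's inequality,
$$\mathbb E\varepsilon\le C\Big(\frac1{\eta_dT}+\eta_d+\frac1{\sqrt{\tau T}}+\sigma\sqrt\eta+\sqrt{\gamma J^{3/2}\,\mathbb E\varepsilon}\Big).$$
The quantity $\mathbb E\varepsilon$ is finite, so the last term can be absorbed into the left side at a cost of order $\gamma J^{3/2}$. Finally, $\eta_d\le\gamma$ and $(\tau T)^{-1/2}=\sqrt{\gamma/(\eta_dT)}\le\gamma+1/(\eta_dT)$. The theorem follows from $\mathrm{Gap}\le\varepsilon$. $\square$

### B.3 Proofs of Theorem 3 and Corollary 4

The upper bound follows from Theorem 2 and the trivial bound $\mathrm{Gap}\le1+2B^2$.

For the lower bound, fix $B_d=\max\{8,1/c_{1/2}\}$ and $\kappa=2B_d+1$, so that $c=2\kappa+1\ge32$. Let $T_0=\max\{4,T_{1/2}\}$. We give one instance for each term, padding the features with zeros to reach dimension $d$. By Theorem 1 and Appendix A, all three are $B_0$-regular for an absolute constant $B_0\ge c$.

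**The term $\gamma$.** Theorem 1 with $\delta=\frac12$ and $\vartheta=\min\{1,\gamma\}$ gives $\mathrm{Err}\ge\frac12\min\{1,\gamma\}$. This proves the theorem if $\gamma>1/16$. Assume from now on that $\gamma\le1/16$.

The other two instances use the following observation. For $\chi\in(0,1)$, a scalar step $S^+=S+\chi(y-F(S))$ satisfies
$$F(S^+)=F(S)+\chi F'(\tilde S)\,(y-F(S))\tag{16}$$
for some intermediate point $\tilde S$. So $F(S^+)$ is a convex combination of $F(S)$ and $y$. If the process starts at $0$ and all targets satisfy $|y|\le3$, then $|F|\le3$ and $F'\in[\frac12,1]$ throughout.

**The term $1/(\eta_dT)$.** Take two points of mass $\frac12$ with orthonormal features. Let $(\pi_1,b_1)=(-1,-\frac12)$, $(\pi_2,b_2)=(1,1)$ and $\xi=\frac14$. Then $y_1=z-\frac12$ and $y_2=1-z$, and the two scores take scalar steps with $\chi=\eta c/8$.

While $z<1$, point 2 is predicted $+1$ and $D=\frac12\mathbb I[S_1<0]$. After round 0, the multiplier therefore rises by $\eta_d$ when $S_1<0$ and falls by $\eta_d$ otherwise, unless it is projected at $0$.

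Let $r^t=y_1-F(S_1)$ at the start of round $t$. By (16), a round multiplies $|r^t|$ by at most $(1-\chi/2)^R\le1-\tau$, and the multiplier update adds at most $\eta_d$. Hence
$$|r^t|\le\tfrac12e^{-t\tau}+\gamma.$$

Until $z$ first exceeds $\frac12$, (16) gives $S_1<0$ for $t\ge1$, so $z^t=(t-1)\eta_d$. At that moment $t\tau\ge1/(2\gamma)\ge8$, so $|r^t|\le\frac18$ from then on. Thereafter $z$ rises when it is below $\frac38$ and falls when it is above $\frac58$. As $\eta_d\le\frac1{16}$, it stays in $[\frac14,\frac34]$.

In particular $z<1$ always, and no projection of $z$ occurs after round 0. Summing (2),
$$D(\bar h)-\xi=\frac{z^T-\eta_d}{4\eta_dT}\ge\min\Big\{\frac18,\frac1{32\eta_dT}\Big\}.$$
Among classifiers that predict $+1$ at point 2, the risk equals a constant minus $D/2$, and one of them has $D=\xi$. Hence $\mathrm{Err}\ge(B_d-\frac12)(D(\bar h)-\xi)$, as required.

**The term $\sigma\sqrt\eta$.** Let $\sigma>0$. Take one point with $\pi=0$ and feature $1$. Let $\chi=\eta c/4$, and let the label mean be $b=\sigma\sqrt\chi/3$. The multipliers stay zero. Add independent noise $\pm\sigma$ to each gradient, using the same noise for $\theta$ and $\phi$. Then
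$$S_{n+1}=S_n+\chi\,(b+2\sigma\iota_n-F(S_n)),$$
where the $\iota_n$ are independent uniform signs.

Let $2\sigma Z_n$ follow the same recursion with $b=0$. Since $F'\in[\frac12,1]$, induction gives $0\le S_n-2\sigma Z_n\le2b$. The variable $Z_n$ is symmetric and satisfies
$$Z_{n+1}=(1-\chi q_n)Z_n+\chi\iota_n,$$
where $q_n\in[\frac12,1]$ is determined by $Z_n$. Taking second and fourth moments gives $\mathbb EZ_n^2\le2\chi$ and $\mathbb EZ_n^4\le26\chi^2$. For $n\ge1/\chi$ it also gives
$$\mathbb EZ_n^2\ge\chi^2\sum_{i<n}(1-\chi)^{2i}\ge\chi/3.$$

By the Paley–Zygmund inequality and symmetry, $\mathbb P(Z_n\le-\sqrt{\chi/6})\ge1/2000$. On this event $S_n<0$, which costs excess risk $b$. At least half of the rounds start at a step $n\ge1/\chi$, and no round has negative excess risk. Thus $\mathbb E\,\mathrm{Err}\ge b/4000$, which is a constant multiple of $\sigma\sqrt\eta$.

The largest of the three lower bounds is at least $c_0\Psi$. $\square$

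*Proof of Corollary 4.* The minimum of $\gamma+1/(\eta_dT)$ over $\eta_d$ is $2(\eta RT)^{-1/2}$, attained at $\eta_d=\sqrt{\eta R/T}$. This is at least $T^{-1/2}$ because $\eta R\le1$. Also, by the inequality of arithmetic and geometric means,
$$(\eta RT)^{-1/2}+\sigma\sqrt\eta\ge2\big(\sigma^2/RT\big)^{1/4}.$$
The stated $\eta$ matches the sum of these two bounds up to a constant depending on $B$. It satisfies $\tau T\ge T_0$ for large $T$. $\square$

## Appendix C. Limitations

The lower bounds concern Algorithm 1 with step sizes that may depend on $T$ but are constant during a run. They do not apply to every possible training method.

The instances are worst-case constructions. Excess error close to $1$ in Theorem 1 uses a large dual bound and a small fairness tolerance. For any other fixed $B_d$, the theorem still gives a positive error floor, which may be small. The noise lower bound uses only unbiasedness and bounded variance, and not a particular minibatch scheme.

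The upper bound requires a well-specified linear model. We do not know whether the factor $J^{3/2}$ is necessary when the dimension grows.
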